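# Tree cover below factor 2, tour cover below factor 3, and new bounds for their generalized versions

Claude

*Autonomous unpublished manuscript*

## Abstract

A tree cover (resp. tour cover) of a graph with nonnegative edge costs is a tree (resp. closed walk) whose vertices meet every edge. In the generalized problems only a prescribed set of edges has to be met. Nguyen stated the approximation factors 2 for metric tree cover and 3 for both generalized problems. Fujito obtained the factor 2 for tree cover with arbitrary costs.

We first show that a $\beta$-approximation for weighted vertex cover, $1\le\beta\le2$, gives a $\bigl(2-\frac{2-\beta}{16}\bigr)$-approximation for tree cover on the same graph, with arbitrary nonnegative costs. This yields a randomized $2-\Omega(1/\sqrt{\log n})$ approximation on all $n$-vertex graphs. We then give deterministic algorithms with factors $2.9$ for ordinary tour cover and $2\ln4+\varepsilon\approx2.773$ for generalized tree cover. Finally, generalized tree cover and generalized tour cover admit no constant factor below $16/7$ and $8/3$ respectively, unless vertex cover admits one below 2.

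## Introduction

Consider a connected undirected graph $G=(V,E)$ on $n$ vertices, costs $c\in\mathbb Q_+^E$, and a nonempty set $D\subseteq E$. The *generalized tree* (resp. *tour*) *cover problem* asks for a cheapest tree (resp. closed walk) containing an endnode of every edge of $D$. A single vertex counts as a tree and as a closed walk. The case $D=E$ gives the *tree cover* and *tour cover* problems of Arkin, Halldórsson and Hassin [1].

Könemann, Konjevod, Parekh and Sinha [19] approximate both problems within a factor 3. For tree cover, Nguyen [22] lowered the factor to 2 under the triangle inequality, and Fujito [11] did so for arbitrary costs. Better factors are known in special cases. Examples are graphs of bounded genus [7], and the factor $5/3$ for unweighted connected vertex cover on classes where vertex cover is polynomial [9]. To our knowledge, 2 has remained the best general factor.

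Weighted vertex cover is a special case of tree cover: join a new root to each vertex at a cost equal to its weight, attach a pendant edge to the root, and make all other edges prohibitively expensive. A constant factor below 2 for vertex cover is NP-hard under the Unique Games Conjecture [18], and a recent preprint [23] removes that assumption. What one can hope for is therefore to transfer to tree cover the margin below 2 that is available for vertex cover. In Section 1 we transfer one sixteenth of it. We obtain a randomized factor $2-\Omega(1/\sqrt{\log n})$ in general and $31/16$ on bipartite graphs, without the triangle inequality.

For tour cover, the factor 3 of [19] is twice the factor of Christofides' algorithm relative to the subtour relaxation. Progress on that relaxation [17, 14] lowers it by about $10^{-34}$. In Section 2 we obtain $2.9$.

The generalized problems are the group Steiner tree and group TSP problems with groups of size two. For groups of size $k$, Slavík [28] gave the factors $2k$ and $3k/2$. Nguyen [22] states the factor 3 for both generalized problems, although the argument for trees has a gap (Remark 1). Threshold rounding for trees loses twice the integrality gap of the bidirected cut relaxation, which is known to be at most $1.898$ [25]. In Section 3 we obtain $(\ln4+\varepsilon)k$, which is below $2.78$ for $k=2$ and small $\varepsilon$. We also derive the lower bounds $16/7$ and $8/3$ from the factor-2 hardness of vertex cover. We do not improve the upper bound for generalized tour cover.

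We use the following notation. For a vector $x$ and a set $F$ of indices, $x(F)=\sum_{i\in F}x_i$, and $cx$ is a scalar product. The set $\delta(S)$ consists of the edges with exactly one endnode in $S$, and $\delta^-(v)$ of the arcs entering $v$. We put $t^+=\max\{t,0\}$ and write $\mathrm{Opt}$ for the optimal value. Every algorithm is run for all choices of a root $r\in V$, so we may assume that $r$ lies in an optimal solution.

## 1 Tree cover with arbitrary costs

### 1.1 Rounding or cutting

We use the round-or-cut method (see [6]) in the following form.

**Lemma 1** *Let $\xi^*\in\{0,1\}^N$ and $B\in\mathbb R$ be unknown. Suppose that a polynomial procedure, given $\xi\in\mathbb Q^N$, returns a vector $a$ and possibly a feasible solution. Suppose also that on every call, either $a\xi^*>a\xi$ or a solution of cost at most $B$ is returned. Then a solution of cost at most $B$ can be found in polynomial time.*

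**Proof:** The ellipsoid method finds a point of a nonempty 0/1-polytope in polynomial time from a separation oracle [13, Theorem 6.4.1]. Run it for the polytope $\{\xi^*\}$, answering each query with the vector $a$, and stop at its time bound. Call the procedure once more on the point found, if there is one, and output the cheapest solution seen.

If no call returned a solution of cost at most $B$, all answers were valid separations. The last call was then made at $\xi=\xi^*$, where $a\xi^*>a\xi$ is impossible. $\square$

### 1.2 Saving on an independent set

For $v\ne r$, let $v\nu(v)$ be a cheapest edge at $v$ and let $\ell_v$ be its cost. Put $\ell_r=0$.

Fix an optimal tree cover containing $r$, and let $y^*$ be the incidence vector of its vertex set. Attach each missing vertex $v$ as a leaf to $\nu(v)$, which belongs to the cover. Orient the resulting spanning tree away from $r$, and let $z^*$ be its incidence vector on the arcs of the bidirected graph. Then $(y^*,z^*)$ satisfies

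$$
\begin{gathered}
0\le y\le1,\qquad y_u+y_v\ge1\quad(uv\in E),\\
z\ge0,\qquad z(\delta^-(r))=0,\qquad z(\delta^-(v))=1\quad(v\neq r).
\end{gathered}\tag{1}
$$

Put $q(t)=1-\frac45t$ and $\mu=\frac9{20}$, and define the affine functions

$$
L(y,z)=cz-\sum_v\ell_v(1-y_v),\qquad
g_w(y,z)=q(y_w)\ell_w-\mu\sum_vc_{wv}z_{(w,v)} .
$$

By construction, $L(y^*,z^*)=\mathrm{Opt}$. The next lemma adapts the loss-contracting algorithm of Robins and Zelikovsky [27] and its analysis.

**Lemma 2** *Given an independent set $W\subseteq V\setminus\{r\}$, one can find in polynomial time a tree cover $T_W$ with*
$$c(T_W)\le cz^*-\sum_{w\in W}g_w(y^*,z^*).$$

**Proof:** Contract the edges $w\nu(w)$, $w\in W$, to obtain a multigraph $H$. For $A\subseteq W$, give an edge $e$ of $H$ the cost $c_e+\ell_w$ if in $G$ it has an endnode $w\in W\setminus A$, and the cost $c_e$ otherwise. Let $m(A)$ be the cost of a minimum spanning tree of $H$.

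Adding to this tree the edges $w\nu(w)$ for those $w\in W$ that it touches gives a tree of $G$ containing $V\setminus W$. This is a tree cover of cost at most $m(A)+\ell(A)$.

The function $m$ is nonincreasing and supermodular. Indeed, adding $w$ to $A$ amounts to supplying cheaper parallel copies of its edges, and the minimum spanning tree cost is supermodular in the set of available edges.

Start from $A=\emptyset$. While some $w$ satisfies $m(A)-m(A\cup\{w\})>\ell_w$, add such a $w$ minimizing the ratio of $\ell_w$ to this decrease. Let $T_W$ be the tree cover given by the final set $A$.

For the analysis, put
$$A^*=\{w\in W:y^*_w=1\},\quad a=\ell(A^*),\quad B=cz^*-\ell(W),\quad p=\sum_{w\in W}\sum_vc_{wv}z^*_{(w,v)}.$$

Take the spanning tree $z^*$. For each $w\in W$ such that $w\nu(w)$ is missing, insert this edge and delete the first edge of the tree path from $w$ to $\nu(w)$. The cost does not increase. As $W$ is independent, the degrees of its vertices do not change and no inserted edge is deleted later.

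After contraction we have a spanning tree of $H$ of original cost at most $B$. In it, the number of edges coming from $w$ equals the outdegree of $w$ in $z^*$, which is zero for $w\notin A^*$. Hence $m(A^*)\le B$ and $m(\emptyset)\le B+p$.

By supermodularity, every $A$ satisfies
$$\sum_{w\in A^*}\bigl(m(A)-m(A\cup\{w\})\bigr)\ge m(A)-B.$$
Let $\varphi(t)=1$ for $t\le a$ and $\varphi(t)=a/t$ for $t>a$. The inequality shows that each step has ratio at most $\varphi(m(A)-B)$, and that $m(A)-B\le a$ at termination. Since $\varphi$ is nonnegative and nonincreasing, the final set satisfies

$$
m(A)+\ell(A)\le B+\int_0^p\varphi(t)\,dt\le B+\mu p+a\ln\frac1\mu\le B+\mu p+\frac45a .
$$

The last expression is the asserted bound. $\square$

### 1.3 Algorithm

Let $\beta\in[1,2]$ be rational, and suppose that we have a $\beta$-approximation algorithm for vertex cover on $G$ with arbitrary nonnegative vertex weights. Put $\kappa=2-\beta$ and $R=2-\kappa/16$. We apply Lemma 1 with $\xi^*=(y^*,z^*)$ and the following procedure, whose input is $(y,z)$.

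**(1)** If $(y,z)$ violates a constraint of (1), return the separating vector given by that constraint.

**(2)** Write $g_w=g_w(y,z)$. Put $\omega_w=g_w^+$ if $\beta y_w\le1$, and $\omega_w=0$ otherwise. Compute a $\beta$-approximate vertex cover $K$ for the weights $\omega$. If $\omega(K)>\beta\,\omega y$, return the vector $(\omega,0)$.

**(3)** Let $W_1=\{w:g_w>0,\ y_w<\frac12\}$ and $W_2=\{w\notin K:\omega_w>0\}$. Let $W$ be the one with the larger value $g(W)$. Return $T_W$ and the gradient of the affine function
$$\Phi(y',z')=cz'-\sum_{w\in W}g_w(y',z')-R\,L(y',z').$$

Both $W_1$ and $W_2$ are independent. Neither contains $r$, because $g_r\le0$.

### 1.4 Performance guarantee

**Theorem 1** *Given a polynomial $\beta$-approximation algorithm for weighted vertex cover on $G$, with $1\le\beta\le2$, one can find in polynomial time, for arbitrary nonnegative edge costs, a tree cover of cost at most*
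$$\Bigl(2-\frac{2-\beta}{16}\Bigr)\mathrm{Opt}.$$

**Proof:** We check the hypothesis of Lemma 1 for the bound $R\cdot\mathrm{Opt}$. Step (1) is immediate. If step (2) returns, then $\omega y^*\ge\omega(K)/\beta>\omega y$. In step (3), if $c(T_W)>R\cdot\mathrm{Opt}$, then $\Phi(y^*,z^*)>0$ by Lemma 2. It thus suffices to prove that $\Phi(y,z)\le0$ in step (3).

We have
$$g(W_1)=\sum_{w:\,y_w<1/2}g_w^+,\qquad g(W_2)=\omega(V)-\omega(K)\ge\sum_w(1-\beta y_w)^+g_w^+ .$$
Put $\alpha=\frac5{12}$ and define the continuous function

$$
\pi(t)=\begin{cases}\dfrac{1-2t}{q(t)}+\alpha\kappa t&\text{if }0\le t\le\frac12,\\[2mm]
\alpha(1-\beta t)^+&\text{if }\frac12\le t\le1.\end{cases}
$$

The derivative of $(1-2t)/q(t)$ is at most $-\frac65$, so $\pi$ is nonincreasing with values in $[0,1]$. For $t<\frac12$, the inequality $1-2t\le(1-2\alpha t)q(t)$ gives $\pi(t)\le1-\alpha+\alpha(1-\beta t)$. Consequently
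$$g(W)\ge(1-\alpha)g(W_1)+\alpha g(W_2)\ge\sum_w\pi(y_w)g_w .$$

Let $b_v=\sum_wc_{wv}z_{(w,v)}$, so that $b_v\ge\ell_v$ by (1). Every arc $(w,v)$ has $y_w\ge1-y_v$, and hence $\pi(y_w)\le\pi(1-y_v)$. With
$$F(t)=1-\pi(t)q(t)+\mu\,\pi(1-t),$$
we obtain
$$cz-g(W)\le\sum_v\bigl[(1+\mu)(b_v-\ell_v)+\ell_vF(y_v)\bigr].$$
On the other hand, $L(y,z)=\sum_v[(b_v-\ell_v)+\ell_vy_v]$ and $1+\mu\le R$. It remains to show that $2t-F(t)\ge\kappa t/16$ on $[0,1]$. There are two cases.

- $t\le\frac12$. Since $1-\beta(1-t)=\kappa t-(1-\kappa)(1-2t)\le\kappa t$, we have $\pi(1-t)\le\alpha\kappa t$. As $q(t)\ge\frac35$,
$$2t-F(t)\ge\alpha\kappa t\,(q(t)-\mu)\ge\tfrac5{12}\cdot\tfrac3{20}\,\kappa t=\tfrac1{16}\kappa t .$$

- $t\ge\frac12$. Put $s=2t-1$. Then $\pi(t)\ge\alpha(\kappa t-s)$ and $\pi(1-t)\le\frac53s+\alpha\kappa(1-t)$. Therefore
$$2t-F(t)\ge s\bigl(\tfrac14-\alpha q(t)\bigr)+\alpha\kappa\bigl(tq(t)-\mu(1-t)\bigr).$$
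The first term is nonnegative because $q(t)\le\frac35$. The concave function $tq(t)-\mu(1-t)-\frac3{20}t$ is nonnegative at $t=\frac12$ and at $t=1$. So the second term is at least $\kappa t/16$. $\square$

**Corollary 1** *For arbitrary nonnegative costs, tree cover has a randomized polynomial approximation algorithm with factor $2-\Omega(1/\sqrt{\log n})$. If a proper $k$-colouring of $G$ is given, it has a deterministic one with factor $2-\frac1{8k}$, which is $\frac{31}{16}$ for bipartite graphs.*

**Proof:** For the second claim, use Hochbaum's factor $\beta=2-2/k$ [15]. For the first, use Karakostas' factor $\beta=2-\Omega(1/\sqrt{\log n})$ [16], with enough repetitions that all calls succeed with high probability. Vertex weights are handled in the usual way, by rounding them to polynomially bounded integers and replacing each vertex by that many twins. This loses a factor $1+1/n$ and changes $\log n$ by a constant factor. $\square$

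## 2 Tour cover

In this section $D=E$, and $d$ denotes the shortest path distance in $G$. We use the following theorem of Edmonds and Johnson [8]. If $|O|$ is even and $x\ge0$ satisfies $x(\delta(S))\ge1$ whenever $|S\cap O|$ is odd, then $O$ has a perfect matching of $d$-cost at most $cx$.

### 2.1 A subtour solution containing a matching

Let $x$ be an optimal solution of a rooted version of the relaxation in [19]:

$$
\min\{cx:\ x\ge0,\ \ x(\delta(S))\ge2\text{ for all }S\subseteq V\setminus\{r\}\text{ inducing an edge}\}.
$$

The constraints can be separated by minimum cuts, and $cx\le\mathrm{Opt}$. Put $U=\{v\ne r:x(\delta(v))\ge1\}$. The constraints with $|S|=2$ show that $U\cup\{r\}$ is a vertex cover. In particular we may assume $U\neq\emptyset$. Moreover,

$$x(\delta(S))\ge\min\{2,|S\cap U|\}\qquad\text{for all }S\subseteq V\setminus\{r\},\tag{2}$$

since either $S$ induces an edge or $x(\delta(S))=\sum_{v\in S}x(\delta(v))$.

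If $|U|$ is odd, add to $G$ and to $U$ a dummy vertex, joined to $r$ by an edge of cost 0 and $x$-value 2. This preserves (2). Let $M$ be a perfect matching of $U$ of minimum $d$-cost. By (2) and [8], $d(M)\le cx$.

**Lemma 3** *One can compute in polynomial time a vector $w\ge0$ on the complete graph over $U\cup\{r\}$ such that $dw\le d(M)+cx$ and*
$$w(\delta(v))=2\ \ (v\in U\cup\{r\}),\qquad w(\delta(S))\ge2\ \ (\emptyset\ne S\subseteq U),\qquad w_e=1\ \ (e\in M).$$

**Proof:** Regard $x$ as capacities on $G$. Join each $u\in U$ to a new copy $\hat u$ with capacity 1, and join $r$ to a copy $\hat r$ with capacity 2. For each $uv\in M$, add an edge $\hat u\hat v$ of capacity 1. Place every copy at distance zero from its original. The total $d$-cost of the capacities is then at most $cx+d(M)$.

Let $uv\in M$, and let $S$ contain $\hat u$ but not $\hat r$. We claim that $\delta(S)$ has capacity at least 2. This is clear if $r\in S$. Otherwise put $j=|S\cap\{u,v\}|$. The edges of $G$ contribute at least $j$ by (2), and the paths $\hat uu$ and $\hat u\hat vv$ contribute at least $2-j$.

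By the capacitated form of Mader's splitting theorem [10], all vertices of $V$ can be split off in polynomial time without lowering the connectivity between any two copies. A splitting step transfers capacity from two edges $sa,sb$ to $ab$, discarding loops, so it does not increase the $d$-cost.

Let $w$ be the resulting capacities on the copies. The cut inequalities hold, and so the degrees, which were 2, remain 2. For $uv\in M$ we have $w_{uv}\ge1$, and $w(\delta(\{u,v\}))\ge2$ forces equality. $\square$

### 2.2 Algorithm

Replace $r$ by two vertices, each receiving half of the $w$-value of every edge at $r$. The total value is $|U|+1$. A nonempty set $S\subseteq U$ induces value at most $|S|-1$, and each copy of $r$ adds at most 1. Thus $w$ now lies in the spanning tree polytope.

This remains true after contracting $M$. Let $H$ be the support multigraph after the contraction. Its edges remember their endnodes in $U\cup\{r\}$.

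For positive edge weights $\lambda$, a *$\lambda$-random tree* is a spanning tree $T$ chosen with probability proportional to $\prod_{e\in T}\lambda_e$. Given $w$ in the spanning tree polytope and $\gamma>0$, Asadpour et al. [2] compute $\lambda$ such that $\Pr[e\in T]\le(1+\gamma)w_e$ for all $e$. Their running time is polynomial in the input size and $1/\gamma$. Put $\eta=10^{-3}$.

**(1)** Compute $x$, $U$, $M$, $w$ and $H$.

**(2)** Compute $\lambda$ for $\gamma=\eta/(|U|+1)$, and draw a $\lambda$-random tree $T$ of $H$.

**(3)** Identify the two copies of $r$. Add to $T\cup M$ a cheapest perfect matching of its odd-degree vertices. Output an Euler tour, with each edge replaced by a shortest path.

The output visits $U\cup\{r\}$, so it is a tour cover. The marginals of $T$ and the values of $w$ on $H$ have the same sum. Hence

$$\bigl|\,\mathbb E|T\cap A|-w(A)\bigr|\le\eta\qquad\text{for every edge set }A\text{ of }H.\tag{3}$$

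### 2.3 Performance guarantee

We save on the edges of $M$ whose two endnodes get even degree. This way of exploiting $\lambda$-random trees goes back to Oveis Gharan, Saberi and Singh [24]. In our setting, (2) makes it unnecessary to control the parity of any other cut.

**Lemma 4** *Let $T$ be a $\lambda$-random tree of a connected loopless multigraph. Let the edges at a node $p$ be partitioned into sets $A$ and $B$, with $\mathbb E|T\cap A|$ and $\mathbb E|T\cap B|$ in $[1-\eta,1+\eta]$. Then $|T\cap A|$ and $|T\cap B|$ are both odd with probability at least $0.207$.*

**Proof:** Take a signed node-edge incidence matrix and multiply column $e$ by $\sqrt{\lambda_e}$. Let $K$ be the orthogonal projection onto its row space. The transfer current theorem [4] states that $\Pr[F\subseteq T]=\det K_F$, where $K_F$ is the principal submatrix on $F$. Expanding the determinant gives

$$\sigma(F):=\mathbb E(-1)^{|T\cap F|}=\det(I-2K_F)=\prod_i(1-2\theta_i),\tag{4}$$

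where the eigenvalues $\theta_i$ of $K_F$ lie in $[0,1]$ and sum to $\mathbb E|T\cap F|$. The probability to be bounded is
$$\tfrac14\bigl(1-\sigma(A)-\sigma(B)+\sigma(A\cup B)\bigr).$$
Let $\psi$ be the row of $p$, scaled to unit length. It is supported on $A\cup B$, and $K\succeq\psi\psi^{\mathsf T}$.

The matrix $K_{A\cup B}$ therefore has an eigenvalue 1, and the sum of its other eigenvalues is within $2\eta$ of 1. Consider the product of $1-2\theta_i$ over these others. It is at most $e^{-2+4\eta}$ if none exceeds $\frac12$. It is nonpositive if exactly one does, and at most $4\eta$ if two do. Hence $\sigma(A\cup B)\ge-0.136$.

Let $a$ and $b$ be the largest eigenvalues of $K_A$ and $K_B$. Then $a+b\ge\|\psi_A\|^2+\|\psi_B\|^2=1$, so we may assume that $t=2a-1\ge0$. The inequality $\prod(1-2\theta_i)\ge1-2\sum\theta_i$ holds for all $\theta_i\in[0,1]$. Applying it to the remaining eigenvalues of $K_A$ gives
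$$\sigma(A)\le-t(t-2\eta)\le\eta^2 .$$

If $b\ge\frac12$, then likewise $\sigma(B)\le\eta^2$. If $b<\frac12$, then $0<1-2b\le t$, and the remaining eigenvalues of $K_B$ are below $\frac12$ and sum to at least $\frac12-\eta$. Thus $\sigma(B)\le te^{-1+2\eta}$, and
$$\sigma(A)+\sigma(B)\le t\bigl(e^{-1+2\eta}+2\eta\bigr)-t^2\le\tfrac14\bigl(e^{-1+2\eta}+2\eta\bigr)^2<0.035 .$$
In both cases the probability is at least $\frac14(1-0.035-0.136)>0.207$. $\square$

**Theorem 2** *Tour cover with nonnegative costs has a deterministic polynomial $2.9$-approximation algorithm.*

**Proof:** Let $O$ be the set of odd-degree vertices in step (3), and let $M'$ consist of the edges of $M$ with an endnode in $O$. For $uv\in M$, the edges of $H$ at $u$ have $w$-value 1, and so do those at $v$. By (3) and Lemma 4, $\Pr[uv\in M']\le0.793$.

Give value $x_e/2$ to each edge of $G$. Add the edges of $M'$, with cost $d$ and value $\frac12$. Consider a cut $\delta(S)$ with $r\notin S$ and $|S\cap O|$ odd.

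- If $|S\cap U|\ge2$, the cut has value at least 1 by (2).
- Otherwise $S\cap U$ is a single vertex of $O$. The cut receives at least $\frac12$ by (2), and another $\frac12$ from the edge of $M'$ at that vertex.

By [8], the matching in step (3) costs at most $\frac12cx+\frac12d(M')$. The tour therefore costs at most
$$Z=d(M)+d(T)+\tfrac12cx+\tfrac12d(M').$$
Lemma 3 gives $\mathbb E\,d(T)\le(1+\eta)cx$. Since $d(M)\le cx$,
$$\mathbb EZ\le(1+1.001+0.5+0.3965)\,cx\le2.9\,\mathrm{Opt}.$$

Conditioning a $\lambda$-random tree on the presence or absence of an edge amounts to contracting or deleting that edge. By (4), the conditional expectations of $Z$ can thus be computed from determinants. Fixing the edges one at a time yields a tree with $Z\le\mathbb EZ$. $\square$

## 3 Generalized tree and tour covers

### 3.1 An algorithm for generalized tree cover

**Remark 1** The argument for the factor 3 in [22] selects a vertex set $U$ by thresholding a fractional solution. It then deletes all edges with both endnodes outside $U$, and this can disconnect $U$. For example, join two vertices by five disjoint paths of three unit edges, and let $D$ consist of a pendant edge at each of the two vertices. The optimal fractional solution that sends $\frac15$ along each path leaves all inner vertices outside $U$.

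We instead apply Lemma 1 to the vertex variables alone. The cuts come from the standard interpretation of dual variables as cost shares. Let $\mathrm{st}(X)$ be the minimum cost of a tree of $G$ containing $X$.

**Lemma 5** *Fix $\varepsilon>0$. Given $U\subseteq V$ with $r\in U$, one can compute in polynomial time a tree $T_U$ containing $U$ and a vector $\omega\ge0$ supported on $U\setminus\{r\}$ such that*
$$c(T_U)\le(\ln4+\varepsilon)\,\omega(U),\qquad\omega(X)\le\mathrm{st}(X)\quad\text{whenever }r\in X\subseteq U.$$

**Proof:** Let $h$ be a large constant and put $\gamma=1/\lfloor\log_2h\rfloor$. A *component* is a pair $(K,t)$ with $t\in K\subseteq U$ and $2\le|K|\le h$. Its cost is $\mathrm{st}(K)$. It *crosses* $S$ if $K\cap S\neq\emptyset$ and $t\notin S$.

The directed component relaxation [26, 5] asks for a cheapest nonnegative combination of components that crosses every nonempty $S\subseteq U\setminus\{r\}$ with total weight at least 1. Let $\Lambda$ be its value. We use two known results.

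- Goemans, Olver, Rothvoß and Zenklusen [12] find, in deterministic polynomial time, a Steiner tree of cost at most $\ln4+\gamma$ times the value of the hypergraphic relaxation. That value is at most $\Lambda$ [26]. Let $T_U$ be this tree.
- By Borchers and Du [3], every $X$ is the vertex set of a connected hypergraph whose edges $K_i$ have size at most $h$ and satisfy $\sum_i\mathrm{st}(K_i)\le(1+\gamma)\mathrm{st}(X)$.

The relaxation has polynomially many variables and is separated by minimum cuts [5]. The ellipsoid method [13] therefore gives an optimal dual solution $(\lambda_S)$ of polynomial support. Here $\sum_S\lambda_S=\Lambda$, and the sets crossed by $(K,t)$ have total dual value at most $\mathrm{st}(K)$.

Assign $\lambda_S/(1+\gamma)$ to an arbitrary vertex of $S$, and let $\omega_v$ be the total assigned to $v$. The first inequality of the lemma holds when $h$ is large enough.

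For the second, take the hypergraph for $X$, and let $t_i$ be a vertex of $K_i$ nearest to $r$ in this hypergraph. Every $S\subseteq U\setminus\{r\}$ meeting $X$ is crossed by some $(K_i,t_i)$, as one sees by considering a vertex of $S\cap X$ nearest to $r$. Hence
$$(1+\gamma)\,\omega(X)\le\sum_{S:\,S\cap X\ne\emptyset}\lambda_S\le\sum_i\mathrm{st}(K_i)\le(1+\gamma)\,\mathrm{st}(X).\qquad\square$$

**Theorem 3** *Fix $\varepsilon>0$. Given groups $Q\subseteq V$ of size at most $k$, a cheapest tree meeting all groups can be approximated within $(\ln4+\varepsilon)k$ in deterministic polynomial time. In particular, generalized tree cover can be approximated within $2\ln4+\varepsilon$ for every fixed $\varepsilon>0$.*

**Proof:** Apply Lemma 1 to the incidence vector $y^*$ of the vertex set $C^*\ni r$ of an optimal tree. If the query $y$ violates $y\ge0$ or a constraint $y(Q)\ge1$, return the corresponding separating vector.

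Otherwise $U=\{r\}\cup\{v:y_v\ge1/k\}$ meets all groups. Return the tree $T_U$ and the vector $-\omega$ from Lemma 5. If $c(T_U)>(\ln4+\varepsilon)k\cdot\mathrm{Opt}$, then
$$\omega y\ge\omega(U)/k>\mathrm{Opt}\ge\mathrm{st}(U\cap C^*)\ge\omega y^*,$$
as Lemma 1 requires. $\square$

### 3.2 Lower bounds

We use two gadgets $\Gamma$ with unit costs and root $r$. Each has disjoint vertex sets $X_a$ indexed by the nonzero vectors $a\in\mathbb F_2^t$. For every $b\in\mathbb F_2^t$ there is a solution through $r$ (a closed walk or a tree) that visits all of $X_a$ whenever $\langle a,b\rangle=1$. For $b=0$ it is $r$ alone. Let $A$ be the average cost of these $2^t$ solutions. Let $B$ be the least cost of a solution through $r$ that visits all of every $X_a$.

- *Tours.* Here $t=2$. Join $r$ to another vertex by three disjoint paths of length $\ell\ge2$, and let $X_a$ be the interior of path $a$. Each $b\ne0$ selects a cycle formed by two paths, so $A=3\ell/2$. In a closed walk, the multiplicities along a path have equal parity, and zero or two paths are odd. An even path whose interior is visited has at most one unused edge. Thus $B\ge4\ell-2$, and $B/A\ge\frac83-\frac4{3\ell}$.

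- *Trees.* Here $t=3$ and $\Gamma$ is Skutella's graph (see [20]). It has vertices $s_b$ and $x_a$ for nonzero $a,b$, all edges $rs_b$, and the edges $s_bx_a$ with $\langle a,b\rangle=1$. Put $X_a=\{x_a\}$. The star of $s_b$ costs 5, so $A=35/8$. Any two vectors $b$ are orthogonal to a common nonzero $a$, so a tree through all $x_a$ uses at least three vertices $s_b$. Thus $B\ge10$, and $B/A\ge\frac{16}7$.

We also need a fact about the direct power $H^m$ of a graph $H$, in which two $m$-tuples are adjacent when they are adjacent in every coordinate. The argument is familiar from work on graph products (see [29]). The *density* of a vertex set is the fraction of all vertices that it contains.

**Lemma 6** *For fixed $m$, an independent set $J$ of density $\zeta$ in $H^m$ yields in polynomial time an independent set of density at least $\zeta/m$ in $H$.*

**Proof:** For $m\ge2$, write tuples as $(u,\mathbf v)$ with $u\in V(H)$. Let $J_1$ consist of those $(u,\mathbf v)\in J$ for which no neighbour $u'$ of $u$ has $(u',\mathbf v)\in J$. Put $J_2=J\setminus J_1$.

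For fixed $\mathbf v$, the section of $J_1$ is independent in $H$. For fixed $u$, the section of $J_2$ is independent in $H^{m-1}$, because adjacent $\mathbf v,\mathbf v'$ in it would give adjacent elements $(u',\mathbf v)$ and $(u,\mathbf v')$ of $J$.

Either $J_1$ has density at least $\zeta/m$, or $J_2$ has density at least $\zeta(m-1)/m$. Take a largest section, and use induction in the second case. $\square$

**Theorem 4** *Suppose that generalized tour cover has a polynomial approximation algorithm with a constant factor $\rho<8/3$, or that generalized tree cover has one with a constant factor $\rho<16/7$. Then unweighted vertex cover has one with a constant factor below 2.*

**Proof:** Choose the gadget so that $\rho<B/A$, and choose $\gamma>0$ with
$$\rho(A+7\gamma B)\le(1-28\gamma)B.$$
Let $H$ be a graph with a given perfect matching $u\leftrightarrow\bar u$. We first show that if $H$ has an independent set $I$ of density at least $(1-\gamma)/2$, then we can find one of density at least $\gamma$.

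*The instance.* A *labelling* $f$ assigns a vertex $f(s)$ of $H$ to each binary string $s$ of length less than $t$. There are at most 7 such strings, so the number $N$ of labellings is polynomial. Take a copy $\Gamma_f$ of the gadget for each $f$, and identify all the roots.

For $a\ne0$, let $j$ be the last position with $a_j=1$. For a string $s$ of length $j-1$, put $f_a(s)=f(s)$ if $\sum_{i<j}a_is_i$ is even, and $f_a(s)=\overline{f(s)}$ otherwise. Call $f$ and $f'$ *$a$-adjacent* if

- they agree on all strings of length other than $j-1$, and
- $f_a(s)f'_a(s)$ is an edge of $H$ for every $s$ of length $j-1$.

For each such pair, add all edges between the set $X_a$ of $\Gamma_f$ and the set $X_a$ of $\Gamma_{f'}$. These edges, together with a pendant edge at $r$, form $D$. Each costs $3BN$.

*A cheap solution.* Call $f$ *regular* if for every $s$ one of $f(s)$ and $\overline{f(s)}$ lies in $I$. At most $7\gamma N$ labellings are not regular. For regular $f$, define $b=b(f)$ bit by bit, putting $b_i=0$ exactly when $f(b_1\dots b_{i-1})\in I$. By symmetry, $b(f)$ is uniformly distributed over $\mathbb F_2^t$ as $f$ ranges over the regular labellings. The definition of $f_a$ gives
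$$\langle a,b\rangle=0\iff f_a(b_1\dots b_{j-1})\in I .$$

Use the solution for $b(f)$ in each regular copy, and visit all sets $X_a$ in the other copies. If $f$ and $f'$ are regular and $a$-adjacent, then $b(f)$ and $b(f')$ have the same prefix $s$ of length $j-1$. The adjacent vertices $f_a(s)$ and $f_a'(s)$ are not both in $I$, so one of the two sets $X_a$ is entirely visited. Thus $D$ is covered, and $\mathrm{Opt}\le(A+7\gamma B)N$.

*Decoding.* The assumed algorithm returns a solution of cost at most $(1-28\gamma)BN$. This solution uses no edge of $D$ and contains $r$, so it decomposes into solutions through $r$ in the individual copies. In at least $28\gamma N$ copies it misses a vertex of some $X_a$. For a suitable $a$, it therefore misses a vertex of $X_a$ in at least $4\gamma N$ copies.

No two of these labellings are $a$-adjacent. Fix the labels of the strings of length other than $j-1$ in the best way. The tuples $f_a$ then form an independent set of density at least $4\gamma$ in $H^m$, where $m=2^{j-1}\le4$. Lemma 6 gives an independent set of density at least $\gamma$ in $H$.

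*Vertex cover.* By Nemhauser and Trotter [21], it suffices to treat graphs on $n$ vertices whose minimum vertex cover has size $\tau\ge n/2$. Let $H$ be induced by the vertices of a maximal matching. Run the method above to get an independent set $J$, taking $J=\emptyset$ if it fails. Output the smaller of $V(H)$ and the complement of $J$.

If $|V(H)|\le(1-\gamma/4)n$ or $\tau\ge(\frac12+\frac\gamma4)n$, the ratio is bounded away from 2. Otherwise $H$ has an independent set of size at least $(1-\gamma)n/2$. Then $|J|\ge\gamma n/2$, and the ratio is at most $2-\gamma$. $\square$

**Corollary 2** *Under the Unique Games Conjecture [18], it is NP-hard to approximate generalized tour cover within any constant below $8/3$, and generalized tree cover within any constant below $16/7$. Given the vertex cover hardness theorem of [23], the conjecture is not needed.*

## 4 Open problems and discussion

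For generalized tour cover, the rounding in [28, 22] gives twice the factor of any TSP algorithm that is analysed against the subtour relaxation. An algorithmic proof of the $4/3$ conjecture would thus give the factor $8/3$, matching Theorem 4. For generalized tree cover, the range between $16/7$ and $2\ln4$ remains open. Any better rounding of the hypergraphic relaxation improves Theorem 3 directly.

The reduction of Section 3.2 leaves gadget edges uncovered, so it does not apply when $D=E$. We do not know whether ordinary tour cover has a 2-approximation. It is also open whether the constant 16 in Theorem 1 can be made to approach 1 as $\beta$ tends to 2.
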